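# The Integrality Gap of Node Splitting for Multi Level Network Design Problems with Transition Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract** In network design with transition nodes, a facility must be paid for wherever the network passes from one cable technology to another. For two technologies, Gollowitzer, Gouveia and Ljubić model this by splitting every node into one copy per technology. This leads to a Steiner arborescence problem, whose cut relaxation can in general be off by a factor $\Omega(\sqrt k)$ for $k$ terminals. We ask how weak the relaxation can be on split graphs as the number $L$ of technologies grows.

We make three assumptions: a worse technology is never more expensive on an edge, a wider conversion is never cheaper at a node, and several technologies may share an edge or a node if each is paid for. We show that the worst-case integrality gap for $k$ customers is then $\Theta(\min\{L,\log k\})$. The upper bound comes with a deterministic polynomial time rounding algorithm. It extends the logarithmic guarantee for priority Steiner trees, where changing technology is free, to location-dependent transition costs. If the network must be a tree, the gap is unbounded already for $L=2$, but the upper bound survives for metric costs with dedicated facility sites.

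## 1 Introduction

Access and distribution networks are built from a hierarchy of technologies, such as fiber and several grades of copper, or high, medium and low voltage lines. A customer accepts any technology that is good enough. Passing from one technology to a lower one requires a device, whose price and availability depend on the location.

Gollowitzer, Gouveia and Ljubić [13] introduced such *transition nodes* into the two level network design problem. Their strongest model lives on a split graph, which has one layer per technology and represents facilities by arcs between the layers. They prove that it dominates their other models, but do not bound its distance from the integer optimum.

The construction makes sense for any number of technologies, and two very different behaviors are conceivable. With free facilities the problem is the priority Steiner tree problem, which has an $O(\log k)$-approximation. With costly facilities the split graph has many layers joined by one-way arcs, and cut relaxations on directed graphs can be polynomially weak.

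We show that the logarithmic behavior prevails, provided that costs are monotone and technologies may share edges and nodes. The LP bound is then within a factor $O(\min\{L,\log k\})$ of the optimum (Theorem 1), and this is best possible (Theorem 2). To our knowledge, this is the first polynomial time logarithmic guarantee for multi level network design with transition costs.

### 1.1 Problem Definition

Technologies are numbered from $1$ (best) to $L$ (worst).

**Definition 1 (MLNDF).** An instance of the *Multi Level Network Design problem with Facilities* consists of a connected undirected graph $G=(V,E)$, a root $r$, and a set $R\subseteq V\setminus\{r\}$ of $k\ge2$ customers. Customer $t$ has a *grade* $g_t\in\{1,\dots,L\}$. A cable of technology $\ell$ on edge $e$ costs $c_e^\ell$. A facility at node $i$ that converts technology $\ell$ into technology $m>\ell$ costs $f_i^{\ell m}$. All costs lie in $[0,\infty]$, and

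$$c_e^1\ge c_e^2\ge\dots\ge c_e^L, \tag{1}$$

$$f_i^{\ell' m'}\le f_i^{\ell m}\qquad\text{whenever } \ell\le \ell'<m'\le m. \tag{2}$$

We seek a cheapest set of cables and facilities that gives every customer $t$ a route with the following properties:

(R) it starts at $r$ in technology 1 and uses installed cables only,

(F) it changes technology only through installed facilities, and

(G) it arrives at $t$ in a technology $\ell\le g_t$.

We assume that a solution of finite cost exists. Three remarks are in order.

i) Condition (2) holds if node $i$ has a single price $f_i$ for a conversion. It also holds if only consecutive technologies can be converted, at arbitrary prices. For $L=2$ it is void.

ii) Unlike [13], we do not require the cables to form a tree in $G$. We return to this in Section 2.1.

iii) The freedom in (G) matters. Let an edge $rv$ cost 1 in all technologies, attach $k$ customers of distinct grades to $v$ by free edges, and offer facilities only at $r$, free of charge. The optimum is 1, but serving every customer exactly in its grade costs $k$.

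#### Literature Review

Multi level network design without transition costs was studied by Balakrishnan, Magnanti and Mirchandani [1, 2]. For its Steiner version, the priority Steiner tree problem, Charikar, Naor and Schieber [8] gave an $O(\min\{L,\log k\})$-approximation. Sahneh, Kobourov and Spence [16] improved the constant. The logarithmic algorithms attach each customer to the network of more demanding customers, and rely on being able to change technology there for free.

Chuzhoy et al. [10] proved that the problem on $n$ nodes is $\Omega(\log\log n)$-hard to approximate unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$. Recently, Gholami and Hajiaghayi [11] showed that the natural priority LP has gap $\Theta(\log k)$, also with node prices. A node price is paid whenever the node is used, whether or not the technology changes.

Transition costs are treated in [13, 14], for $L=2$, by comparing formulations and by branch-and-cut. Solving the split graph as a general Steiner arborescence instance gives the ratio $O(k^\varepsilon)$ in polynomial time [7]. The gap of the cut relaxation for general instances is $\Omega(\sqrt k)$ [17].

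We borrow several ideas. Connecting terminals one distance scale at a time is familiar from the analysis of online Steiner trees, a subject begun in [15]. Bosman and Olver [5] study inventory routing, where days play the role of our layers. They divide the fractional service of a customer into phases, align time windows dyadically, and use doubly logarithmic oversampling to make most connections redundant. Sections 3.2 and 3.4 follow this pattern. Lemma 6 adapts the recursion on interval lengths used for differentially private interior points [4, 6]. Our lower bound combines recursive edge substitution, as in [10], with a theorem of Bartholdi and Erschler [3].

## 2 The Node-Splitting Model

The split graph $G_{NS}=(V_{NS},A_{NS})$ has node set $V\times\{1,\dots,L\}$ and root $r'=(r,1)$. The nodes $(i,\ell)$, $i\in V$, form *layer* $\ell$. Layers with a larger index are called *deeper*.

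Each edge $e=\{i,j\}$ gives two opposite *cable arcs* of cost $c_e^\ell$ between $(i,\ell)$ and $(j,\ell)$. For $\ell<m$, a *facility arc* of cost $f_i^{\ell m}$ leads from $(i,\ell)$ to $(i,m)$. We write $C_a$ for the cost of arc $a$, and fix the variables of arcs of infinite cost to zero. The model is

$$(SA)\qquad \min\sum_{a\in A_{NS}}C_aX_a$$

$$X(\delta^-(W))\ge1\qquad \forall t\in R,\quad \{t\}\times\{1,\dots,g_t\}\subseteq W\subseteq V_{NS}\setminus\{r'\}, \tag{3}$$

$$X_a\in\{0,1\}\qquad\forall a\in A_{NS}.$$

For $L=2$, inequalities (3) are the generalized cut set constraints of [13], except that we keep the secondary arcs entering primary customers. Let $\upsilon_{LP}$ be the value of the LP relaxation.

**Theorem 1.** *For every MLNDF instance (costs satisfying (1) and (2), no tree requirement), a solution of cost $O(\min\{L,\log k\})\cdot\upsilon_{LP}$ can be found in deterministic polynomial time.*

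**Theorem 2.** *For every $h\ge1$ there is an MLNDF instance with $h$ technologies, at most $2^{13h}$ customers and free facilities, in which $\upsilon_{LP}\le10$ and every solution costs $\Omega(h)$.*

Hence the worst-case gap over instances with at most $L$ technologies and at most $k$ customers is $\Theta(\min\{L,\log k\})$. The theorems are proved in Sections 3 and 4.

### 2.1 The Role of the Assumptions

**Observation 1.** *Without condition (2), the gap can be $\Omega(\sqrt k)$ even if $G$ is a star.*

*Proof.* Take an acyclic Steiner arborescence instance and number its nodes topologically by $1,\dots,L$, starting at the root. Let $f_r^{\ell m}$ be the cost of arc $\ell m$, or $\infty$ if there is no such arc. Offer no other facilities. For each terminal $m$, attach a customer of grade $m$ to $r$ by an edge that costs $\infty$ in technologies $\ell<m$ and 0 otherwise. This preserves the integer and LP optima, and the instances of [17] are acyclic. $\square$

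In [13] the tree topology is enforced by *degree constraints*: for each $i\in V$, the cable arcs entering copies of $i$ have total value at most 1.

**Observation 2.** *With degree constraints, the gap is unbounded already for $L=2$.*

*Proof.* Take the paths $p\,v_{a1}v_{a2}\,p'$ for $a=1,2$ and $s\,v_{1b}v_{2b}\,s'$ for $b=1,2$. Add the edges $rp$, $rs$ and $s't$. Customers $p,p'$ have grade 1 and customer $t$ has grade 2. Technology 1 on $s't$ costs 1, as does a facility at any node other than $r$. Everything else is free.

Sending half a unit along each of the four paths, the first two in layer 1 and the others in layer 2, gives an LP solution of cost 0.

A tree of cost 0 would reach $t$ entirely in technology 2, hence through $s$, and would reach $p'$ through $p$. It would thus contain disjoint $p$–$p'$ and $s$–$s'$ paths. The first uses an edge $v_{a1}v_{a2}$ and the second an edge $v_{1b}v_{2b}$. These meet in $v_{ab}$, a contradiction. $\square$

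The obstruction disappears if cables can bypass nodes.

**Corollary 1.** *Let $G$ be complete, and let every $c^\ell$ be finite and satisfy the triangle inequality. Suppose that each node offers at most one facility of finite cost, and that the root and the customers offer none. Then Theorem 1 also holds for the model with degree constraints.*

*Proof.* Take an arborescence contained in the solution of Theorem 1. Mark $r'$, both ends of every facility arc, and one serving copy of each customer. Deleting the facility arcs leaves trees that each lie in one layer and have a marked root. Replace each tree by a path from its root through its marked nodes. By doubling and shortcutting, this at most doubles the cost.

Two marked nodes are copies of the same node of $G$ only if they are the ends of a facility arc, and no cable enters the head of such an arc. So the degree constraints hold. Adding them cannot lower the LP bound. $\square$

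## 3 Rounding the LP Relaxation

Fix an optimal LP solution $X$. If it costs 0, its support contains a free solution. Otherwise we add $\upsilon_{LP}/|A_{NS}|$ to every arc cost, which at most doubles the cost of $X$. We also replace $\infty$ by a number that exceeds all other costs and the bound to be proved. Both changes preserve (1) and (2). So we may assume that all costs are positive and finite. Let $\upsilon$ be the cost of $X$, and let $h=\lceil\log_2k\rceil$.

We write $d$ for the distance in $G_{NS}$, and $\bar d$ for the distance when directions are ignored. A *walk* may use arcs in either direction. A *network* is a subgraph of $G_{NS}$ in which every node is reachable from $r'$.

**Lemma 1.** *Let a walk from $(i,\ell)$ to a copy of $j$ have cost $\gamma$ and deepest layer $m$.*

*(a) If $\ell'\ge\ell$, then $d\big((i,\ell'),(j,\max\{\ell',m\})\big)\le\gamma$.*

*(b) If $\ell\le\ell'\le m'\le m$, then $d\big((i,\ell'),(i,m')\big)\le2\gamma$.*

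*Proof.* (a) Follow the walk, staying in the deeper of layer $\ell'$ and the deepest layer seen so far. Replace each cable step by its copy in the current layer. If a facility step ends deeper than the current layer, replace it by the facility arc from the current layer to the same end. Skip all other facility steps. By (1) and (2), the cost does not increase.

(b) Assume $\ell'<m'$. Stop the walk when it first reaches a layer $\ge m'$, and let its last arc end in layer $m'$ instead. By (2), this costs at most $\gamma$. Apply (a) to this walk followed by its reverse. $\square$

In particular, (a) shows that

$$d\big((t,\ell),(t,g_t)\big)\ \text{ is nonincreasing in } \ell\in\{1,\dots,g_t\}. \tag{4}$$

By the max-flow min-cut theorem, $X$ supports a unit flow from $r'$ to $\{t\}\times\{1,\dots,g_t\}$ for each customer $t$. Decompose it into polynomially many paths and sort these by their last layer. We obtain a piecewise constant family of directed paths $P_t(\theta)$, $\theta\in(0,1]$. The path $P_t(\theta)$ ends in a node $u_t(\theta)=(t,\lambda_t(\theta))$, where $\lambda_t\le g_t$ is nondecreasing. For every arc $a$,

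$$\text{the set }\{\theta: a\in P_t(\theta)\}\text{ has measure at most }X_a. \tag{5}$$

The average cost of $P_t(\theta)$ is therefore at most $\upsilon$.

The *$\rho$-suffix* of a path of cost at least $\rho$ is its shortest final segment of cost at least $\rho$. The head of each arc in the suffix is within distance $\rho$ of the end, measured along the path.

**Lemma 2.** *Let $R'\subseteq R$ and $\rho>0$, and let $I=(\theta^-,\theta^+]\subseteq(0,1]$ have length $\delta>0$. We can find $N\subseteq R'$ with $|N|\le\upsilon/(\delta\rho)$ such that, for every $t\in R'\setminus N$, some $\theta\in I$ satisfies one of the following:*

*i) $d(r',u_t(\theta))\le\rho$;*

*ii) there is $s\in N$ with $g_s\le g_t$ such that $d\big((s,\ell),(t,\max\{\ell,\lambda_t(\theta)\})\big)\le2\rho$ for all $\ell\ge\lambda_s(\theta^+)$.*

*Proof.* Scan $R'$ by nondecreasing grade. If some $P_t(\theta)$ with $\theta\in I$ costs less than $\rho$, then i) holds and we skip $t$. Otherwise let $A_t$ be the union of the $\rho$-suffixes of these paths. Put $t$ into $N$ if $A_t$ shares no arc with $A_s$ for any $s$ already in $N$. By (5), $\sum_{a\in A_t}C_aX_a\ge\delta\rho$, which bounds $|N|$.

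If $A_t$ shares an arc with such an $A_s$, then a walk of cost at most $2\rho$ leads from some $u_s(\theta')$ through the head of this arc to some $u_t(\theta)$, with $\theta,\theta'\in I$. Its deepest layer is $\max\{\lambda_s(\theta'),\lambda_t(\theta)\}$. Lemma 1(a) gives ii). $\square$

Statement ii) shows the difficulty. Customer $s$ is guaranteed to help $t$ only if $s$ is served deep enough. Each application of the lemma along a chain of customers uses up an interval of $\theta$, and $h$ distance scales then lead to a factor $h^2$.

To avoid this, we use the three thirds of each flow for different purposes. The last third builds a backbone, at cost $O(h)\upsilon$. The first third provides a fallback of cost $O(h^2)\upsilon$, divided among the customers as penalties. The middle third removes almost all penalties, at cost $O(\log^2 (h+1))\upsilon$.

### 3.1 The Backbone

Let $\kappa_t=d\big(u_t(2/3),(t,g_t)\big)$.

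**Lemma 3.** *We can find a network $B$ of cost at most $(18h+12)\upsilon$ such that $d(B,(t,g_t))\le6\kappa_t$ for all $t\in R$.*

*Proof.* For $i=0,\dots,h$, let $\rho_i=4\upsilon/2^i$ and $R_i=\{t:\kappa_t\le\rho_i\}$. Start with $B=\{r'\}$. In step $i$, apply Lemma 2 to $R_i$, $\rho_i$ and $(2/3,1]$. For each selected customer $s$, connect $(s,g_s)$ to $B$ by a shortest path.

After step $i$,

$$d(B,(t,g_t))\le3\rho_i\qquad\forall t\in R_i.$$

Indeed, if $t$ was not selected, then i), or ii) with $\ell=g_s$, reaches $t$ in a layer between $\lambda_t(2/3)$ and $g_t$ at cost at most $2\rho_i$. By (4), continuing to $(t,g_t)$ costs at most $\kappa_t\le\rho_i$.

Step $i$ selects at most $3\upsilon/\rho_i$ customers, so step 0 selects none. For $i\ge1$, each selected customer lies in $R_{i-1}$ and costs at most $3\rho_{i-1}=6\rho_i$. Thus every step costs at most $18\upsilon$. Finally, connect $(t,g_t)$ for all $t\in R_h$, at cost at most $3k\rho_h\le12\upsilon$.

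The claimed inequality is now trivial for $t\in R_h$. For $t\in R_i\setminus R_{i+1}$ with $i<h$, the distance is at most $3\rho_i<6\kappa_t$. For $t\notin R_0$, some $P_t(\theta)$ with $\theta>2/3$ costs at most $3\upsilon<\kappa_t$, so the distance is at most $2\kappa_t$. $\square$

### 3.2 Penalties

A network *serves $t$ well* if it contains a node $(t,\ell)$ with $\lambda_t(1/3)\le\ell\le g_t$.

**Lemma 4.** *We can find penalties $w_t>0$ with $\sum_t w_t\le12(h+1)^2\upsilon$ that have the following property. Every network can be extended to a feasible solution, at a cost of at most the total penalty of the customers that it does not serve well.*

*Proof.* Put $\delta=1/(3h+3)$, $\theta_i=1/3-i\delta$ and $\rho_i=2\upsilon/(2^i\delta)$. Let $N_{h+1}=R$. For $i=h,\dots,0$, obtain $N_i$ by applying Lemma 2 to $N_{i+1}$, $\rho_i$ and $(\theta_{i+1},\theta_i]$. Then $|N_i|\le2^{i-1}$ for $0\le i\le h+1$. In particular, $N_0=\emptyset$.

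Give each $t\in N_{i+1}\setminus N_i$ *rank* $i$ and penalty $w_t=2\rho_i$. Each rank contributes at most $4\upsilon/\delta$, which proves the bound on the sum.

To extend a network, process the ranks in increasing order. We ensure that each customer $t$ of rank $i$ is reached in a layer between $\lambda_t(\theta_{i+1})$ and $g_t$, where $\lambda_t(0):=1$. If $t$ is served well, there is nothing to do. In case i) of Lemma 2, we add a path from $r'$. In case ii), the customer $s$ has rank less than $i$. It is therefore already reached in a layer $\ell$ with $\lambda_s(\theta_i)\le\ell\le g_s\le g_t$, and we add the path given by ii). In both cases the path ends in the required range of layers and costs at most $w_t$. $\square$

### 3.3 Types of Paths

From now on $B$ is fixed. If $B$ does not serve $t$ well, we call the paths $P_t(\theta)$ with $\theta\in(1/3,2/3]$ the *middle paths* of $t$.

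For a node $v\in V_{NS}$, let $\Delta(v)=\bar d(v,B)$. Let $\operatorname{deep}(v,\gamma)$ be the deepest layer within $\bar d$-distance $\gamma$ of $v$. The end $u$ of a middle path is not in $B$. We define its *radius* $\rho(u)$ as the integer power of two with

$$\Delta(u)/200<\rho(u)\le\Delta(u)/100 .$$

The path costs at least $\Delta(u)$, since $r'\in B$. By its *suffix* we mean its $\rho(u)$-suffix.

The next lemma is the purpose of the backbone. It supplies, at a cost proportional to the radius, a layer that the customer accepts and that is deep enough for the whole neighborhood of $u$.

**Lemma 5.** *Let $u$ be the end of a middle path of $t$, and let $\rho=\rho(u)$. There is a layer $m$ with $\operatorname{deep}(u,6\rho)\le m\le g_t$ and $d(B,(t,m))\le2400\rho$.*

*Proof.* Write $\Delta=\Delta(u)$, and let $\varphi$ be the $\bar d$-distance from $u$ to the layers $\ge g_t$. By (4) and Lemma 1(b),

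$$\kappa_t\le d(u,(t,g_t))\le2\varphi.$$

Lemma 3 gives $d(B,(t,g_t))\le12\varphi$, and hence $\Delta\le14\varphi$. It follows that $6\rho<\varphi$, so $m_0:=\operatorname{deep}(u,6\rho)<g_t$.

If $\varphi\le\Delta$, take $m=g_t$. Otherwise a shortest walk from $B$ to $u$ has deepest layer $m_1<g_t$, and $d(B,(t,m_1))\le\Delta$ by Lemma 1(a). Take $m=\max\{m_0,m_1\}$. If $m_1<m_0$, passing from $(t,m_1)$ to $(t,m_0)$ costs at most $12\rho$ by Lemma 1(b). In all cases, $d(B,(t,m))\le12\Delta\le2400\rho$. $\square$

We would like to move each suffix into such a layer. An arc that is moved into many layers, however, is paid for many times. So paths that share an arc must nearly agree on their choice. Put $K=18+12\log_2\log_2(2k)$.

**Lemma 6.** *To all integers $1\le a_0\le a_2\le a_4\le a_6\le k$ one can assign an integer $\chi(a_0,a_2,a_4,a_6)\in[a_0,a_6]$ with the following property. For any fixed integers $a_1,a_3,a_5$, the quadruples with $a_0\le a_1\le\dots\le a_6$ receive at most $K$ different values.*

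*Proof.* Let $J$ be the set of integers from $\lfloor\log_2(a_4-a_2+1)\rfloor$ to $\lfloor\log_2(a_6-a_0+1)\rfloor$. If $0\in J$, let $\eta=0$. Otherwise let $\eta$ be the element of $J$ divisible by the highest power of two. Since $2^\eta\le a_6-a_0+1$, some block of $2^\eta$ consecutive integers in $[a_0,a_6]$ contains $a_2$. Let $\chi$ be the multiple of $2^\eta$ in the first such block.

Now fix $a_1,a_3,a_5$. Every set $J$ in question contains $\eta_0=\lfloor\log_2(a_5-a_1+1)\rfloor$. Suppose that $\eta\ne0$, and let $2^p$ be the highest power of two dividing $\eta$. Then $J$ contains no other multiple of $2^p$, so $|\eta-\eta_0|<2^p$. This leaves two candidates for each $p\le\log_2\log_2k$, and at most $K/6$ candidates for $\eta$ in all.

For a given $\eta$, we have $|\chi-a_2|<2^\eta$ and $0\le a_3-a_2\le a_4-a_2<2^{\eta+1}$. Thus $\chi$ is one of at most six multiples of $2^\eta$ near $a_3$. $\square$

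For a node $v=(i,\ell)$, a number $\rho>0$ and $j\in\{0,\dots,6\}$, let $F_j(v,\rho)$ be the smallest customer grade $g$ such that

$$d(B,(i,m))\le(2406-j)\rho\quad\text{for some $m$ with }\operatorname{deep}(v,j\rho)\le m\le g .$$

If there is none, let $F_j(v,\rho)=\infty$. These values interlace:

$$\bar d(v,v')\le\rho\quad\Longrightarrow\quad F_j(v,\rho)\le F_{j+1}(v',\rho)\qquad(0\le j\le5). \tag{6}$$

To see this, let $m$ witness the right-hand side. Then $m\ge\operatorname{deep}(v',(j+1)\rho)\ge\operatorname{deep}(v,j\rho)$. Moreover, a shortest walk from $v'$ to $v$ visits no layer deeper than $m$. By Lemma 1(a), it can be followed in layer $m$ at cost at most $\rho$.

Let $u$ be the end of a middle path of $t$, and write $F_j=F_j(u,\rho(u))$. By (6) and Lemma 5, $F_0\le F_1\le\dots\le F_6\le g_t$. Identify the at most $k$ distinct customer grades with their positions in sorted order, and define the grade

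$$g(u)=\chi(F_0,F_2,F_4,F_6).$$

Then $F_0\le g(u)\le g_t$. The *type* of the path is the pair $(\rho(u),g(u))$.

**Lemma 7.** *Every arc lies in the suffixes of middle paths of at most $2K$ types.*

*Proof.* Let $v$ be the head of the arc, and let $u$ be the end of such a path. Since $\bar d(u,v)\le\rho(u)\le\Delta(u)/100$, we have $\Delta(v)/1.01\le\Delta(u)\le\Delta(v)/0.99$. So $\rho(u)$ takes at most two values.

For each value $\rho$, (6) shows that $F_1(v,\rho),F_3(v,\rho),F_5(v,\rho)$ interlace the four arguments of $\chi$. Lemma 6 leaves at most $K$ values for $g(u)$. $\square$

### 3.4 Removing the Penalties

We use the prize-collecting Steiner tree algorithm of Goemans and Williamson [12], with its Lagrangean guarantee (see also [9]).

**Fact 1.** *Given an undirected graph with root $o$, edge costs $c\ge0$ and node prizes $\pi\ge0$, one can find in polynomial time a tree $Q\ni o$ with*

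$$c(Q)+2\sum_{t\notin Q}\pi_t\le2\Big(c\cdot x+\sum_t\pi_t(1-y_t)\Big).$$

*This holds for all $x\ge0$ and $0\le y\le1$ such that $x(\delta(W))\ge y_t$ whenever $t\in W$ and $o\notin W$.*

The relaxation in [12] has a variable for each set of omitted nodes. A pair $(x,y)$ gives a solution to it of the same value, by omitting the non-root nodes with $y_t<\xi$ for a uniform $\xi\in(0,1]$.

**Lemma 8.** *Let $Z=4816K\upsilon$. Any network containing $B$ can be extended, at cost at most $14Z$, so that the total penalty of the customers not served well drops to at most $7/8$ of its value.*

*Proof.* For each type $\tau=(\rho,g)$ we build an undirected graph $H_\tau$. Let $V_\tau$ be the set of nodes $i\in V$ with $d(B,(i,m))\le2407\rho$ for some $m\le g$, and let $m(i)$ be the deepest such layer. Take the subgraph of $G$ induced by $V_\tau$, and give edge $ij$ its cost in technology $\min\{m(i),m(j)\}$. Add a root $o$, joined to every node of $V_\tau$ at cost $2407\rho$.

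Consider a middle path of type $\tau$ that ends in $u=(t,\lambda)$. Since $F_0(u,\rho)\le g$, some $m$ with $\lambda\le m\le g$ has $d(B,(t,m))\le2406\rho$. Following the suffix backwards in layer $m$ shows that

$$i\in V_\tau\ \text{ and }\ m(i)\ge\lambda\quad\text{whenever a copy of $i$ is the head of a suffix arc.} \tag{7}$$

Let $y_t^\tau$ be the measure of the middle paths of $t$ that have type $\tau$. If $B$ does not serve $t$ well, then $\sum_\tau y_t^\tau=1/3$.

*Trees in $H_\tau$ can be built.* Let $Q\ni o$ be a tree in $H_\tau$. In each component of $Q-o$, choose a node $i$ with largest $m(i)$. Connect $(i,m(i))$ to $B$ and copy the component into layer $m(i)$. By (1), this costs at most $c(Q)$ in total. Every $t\in Q$ with $y_t^\tau>0$ is now served well, because (7) gives

$$\lambda_t(1/3)\le m(t)\le m(i)\le g\le g_t .$$

*A fractional solution in $H_\tau$.* Start with $x^\tau=0$, and process once each arc $a$ that lies in a suffix of type $\tau$. If the head of $a$ is a copy of $i$, add $X_aC_a/\rho$ to the edge $oi$. If $a$ is a cable arc whose edge belongs to $H_\tau$ and costs at most $C_a$ there, also add $X_a$ to that edge. The arc contributes at most $2408\,C_aX_a$ to the cost. By Lemma 7, the vectors $x^\tau$ together cost at most $Z$.

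Let $t\in W\subseteq V_\tau$, and write the contribution of $a$ to $x^\tau(\delta(W))$ as $\xi_aX_a$. We claim that $\sum_a\xi_a\ge1$ over the suffix of any middle path of $t$ of type $\tau$.

If all heads of the suffix are copies of nodes in $W$, the edges to $o$ contribute $\sum_aC_a/\rho\ge1$. Otherwise some arc $a$ of the suffix leads from a head outside $W$ to a head inside $W$, since the last head is a copy of $t$. This is a cable arc. By (7) and (1), its edge belongs to $H_\tau$ and costs at most $C_a$, so $\xi_a\ge1$. This proves the claim. Integrating over $\theta$ and using (5), we obtain $x^\tau(\delta(W))\ge y_t^\tau$.

*The extension.* Let $\omega>0$ be the total penalty of the customers not served well, and put $\mu=6Z/\omega$. Process the types in turn. For type $\tau$, give the prize $\pi_t=\mu w_t$ to each customer that has $y_t^\tau>0$ and is not yet served well. All other prizes are 0. Build the tree $Q_\tau$ given by Fact 1. It satisfies

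$$c(Q_\tau)\le2c\cdot x^\tau+2\sum_{t\in Q_\tau}\pi_t-2\sum_t\pi_ty_t^\tau .$$

Let $\omega'$ be the penalty that remains at the end. Each customer's prize is collected at most once. A remaining customer carried its prize for every $\tau$ with $y_t^\tau>0$. Summing over the types therefore gives

$$0\le\sum_\tau c(Q_\tau)\le2Z+2\mu(\omega-\omega')-\tfrac23\mu\omega'=\Big(14-16\frac{\omega'}{\omega}\Big)Z .$$

So the cost is at most $14Z$, and $\omega'\le\frac78\omega$. $\square$

*Proof of Theorem 1.* Build $B$, and apply Lemma 8 until the remaining penalty is at most $\upsilon$. By Lemma 4, this takes $O(\log(h+1))$ applications. Then complete the network as in Lemma 4. The total cost is

$$O\big(h+K\log(h+1)\big)\,\upsilon=O(\log k)\,\upsilon .$$

The LP has a compact flow formulation and there are at most $kL$ types, so all steps run in polynomial time.

For the bound in $L$, treat each grade $g$ separately. Let $m$ be the largest value of $\lambda_t(1/2)$ among the customers of grade $g$. Some path of a customer attaining this value costs at most $2\upsilon$ and ends in a layer $\ge m$. Hence $d(r',(r,m))\le4\upsilon$ by Lemma 1(b).

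Half of the flow of each customer of grade $g$ stays in the layers $\le m$. Project $2X$ from these layers onto $G$. This gives a fractional Steiner tree for $r$ and these customers, of $c^m$-cost at most $2\upsilon$. Fact 1, with $y_t=1$ and large prizes for these customers, gives a Steiner tree of cost at most $4\upsilon$. We install it in layer $m\le g$. All grades together cost at most $8L\upsilon$, and we return the cheaper of the two solutions. $\square$

## 4 Instances with a Large Gap

To prove Theorem 2, we need an edge-colored gadget in which a fractional path reaches every color, while each actual path meets few colors. In this section $h$ is the parameter of Theorem 2.

### 4.1 The Gadget

**Fact 2** (Bartholdi and Erschler [3, Corollary 4.8]). *There is a constant $\Lambda\ge1$ with the following property. For each $q=2^n$ there are a set $Y$ of size $q$, a point $y_0\in Y$, and a list $S$ of five self-inverse permutations of $Y$, including the identity, that generate a transitive group. For all $N\ge1$ and $s_1,\dots,s_N\in S$,*

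$$\big|\{y_0,\ s_1(y_0),\ s_1s_2(y_0),\ \dots,\ s_1\cdots s_N(y_0)\}\big|\le\Lambda N^{0.8}.$$

Products denote composition of maps. The four other permutations are the generators of the first Grigorchuk group, acting on binary words of length $n$, and $y_0=1^n$. The bound is proved in [3] for the word $1^\infty$, with an exponent below $0.77$. Truncating the words can only shrink the set.

The gadget $\Gamma_q$ has nodes $(p,\sigma)$, where $p\in\{0,\dots,2q\}$ is the *column* and $\sigma$ is a permutation of $Y$. For each $p<2q$, each $\sigma$, each $s\in S$ and each $b\in\{1,2\}$, there is an edge from $(p,\sigma)$ to $(p+1,\sigma s)$. It has *weight* $1/(10\,q!)$ and *color* $(\sigma(y_0),b)$. We merge column 0 into a source and column $2q$ into a sink.

Edges are undirected, but flows will run in the direction of increasing column. The weights form a unit flow from source to sink. There are $2q$ colors, each of total weight 1.

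**Lemma 9.** *(a) A simple source–sink path with $N$ edges has $N\ge2q$ and meets at most $2\Lambda q^{-0.2}N$ colors.*

*(b) For every color there is a flow from the source that delivers the weight of each edge of this color to the start of that edge. The flow uses no edge of this color, and on every edge it is at most 10 times the weight.*

*Proof.* (a) The path comes from a walk in the graph before merging. Since $s^{-1}=s$ for $s\in S$, the permutations on this walk have the form $\sigma_0s_1\cdots s_j$, $0\le j\le N$. By Fact 2, it meets at most $2\Lambda N^{0.8}$ colors. It visits every column, so $N\ge2q$.

(b) Let the color be $(y,b)$. We use only edges whose second color component differs from $b$. Call $\sigma^{-1}(y)$ the *position* of $(p,\sigma)$. The edges belonging to $s$ match the $(q-1)!$ nodes of position $z$ with the nodes of position $s(z)$ in the next column. We always spread flow evenly over the nodes of a position. The task is then to deliver a packet of size $1/(2q)$ to position $y_0$ in each column $p=0,\dots,2q-1$.

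Number the positions $z_0,\dots,z_{q-1}$ so that $z_j$ is at most $j$ moves from $y_0$. Packet $p$ starts in column 0 at position $z_{\lfloor p/2\rfloor}$. It waits there, using the identity, and then takes a shortest route that reaches $y_0$ exactly in column $p$.

At most two packets wait at any position. In any column, the moving packets have distinct distances from $y_0$, and so occupy distinct positions. Hence no edge carries more than $(1/q)/(q-1)!=1/q!$. $\square$

### 4.2 Instances

Let $2^{\nu(j)}$ be the highest power of two dividing $j$. Put

$$q_j=2^{1+10\nu(j)},\qquad M_0=1,\qquad M_j=4q_jM_{j-1}.$$

We construct graphs $G_0,\dots,G_h$. The edges of $G_j$ are called *links*. They have length $1/M_j$ and fall into $M_j$ *classes*, each of total weight 1. The graph $G_0$ is a single link of weight 1 that starts at $r$.

To obtain $G_j$, replace each link $e$ of $G_{j-1}$ by a copy of $\Gamma_{q_j}$, with weights multiplied by the weight of $e$. The *color of depth $j$* of a gadget edge is the pair formed by the class of $e$ and the color in the gadget. There are $M_j/2$ such colors. Then split each gadget edge at a new *midpoint* into two links of the same weight and color. The class of a link is its color, together with whether it is the first or the second half.

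The instance consists of $G_h$ and the following data:

- There are $h$ technologies, and all facilities are free.
- Each link of $G_h$ costs $1/M_h$ in every technology.
- For each $j\in\{1,\dots,h\}$ and each color of depth $j$, there is a new customer of grade $j$. It is joined to all midpoints of that color, by edges that cost $\infty$ in technologies $\ell<j$ and 0 otherwise.

Since $\sum_{j\le h}\nu(j)\le h$, there are at most $M_h\le2^{13h}$ customers.

*Proof of Theorem 2.* **The LP bound.** We claim that each class of $G_j$ has a flow from $r$ with three properties. It delivers the weight of each link of the class to the start of that link, it avoids these links, and it is nowhere more than 10 times the weight.

This is trivial for $j=0$. For a class of $G_j$, take the flow for its parent class in $G_{j-1}$, and route it through the gadgets in proportion to the weights. Inside the gadgets of the parent class, which this flow avoids, continue by Lemma 9(b). For a class of second halves, also cross the first halves. This proves the claim.

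In particular, a unit of flow reaches the midpoints of any color, and it can be routed proportionally in $G_h$. From there it reaches the customer through free arcs. Give each forward link in layer 1 the value $\min\{1,10\cdot\text{weight}\}$, and give all free arcs the value 1. This satisfies (3). The weights form a unit flow on paths of length 1, so $\upsilon_{LP}\le10$.

**Integer solutions.** Fix a solution of finite cost. Call a link of $G_j$ *open* if, in the subgraph of $G_h$ that replaces it, the edges carrying cables connect its two ends.

Every color of depth $j$ has an open link. Indeed, the route of its customer contains a simple path from $r$ that uses no edge incident to a customer of larger grade. This path reaches a midpoint of the color, and it can do so only by crossing one of the two adjacent links of $G_j$ completely.

For each open link of $G_{j-1}$, fix a simple source–sink path of open links in its gadget, and call these links its *children*. Their total length is at least the length of the parent.

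Put $A_0=\emptyset$. Let $A_j$ consist of the children of the links in $A_{j-1}$, together with one open link for each color of depth $j$ that these children miss. We call the added links the *seeds* of depth $j$. Let $\beta_i$ be the total length of the links in $A_h$ that are seeds of depth $i$ or descend from them. The solution costs at least $\sum_i\beta_i$.

Let $i<j$. The descendants in $A_j$ of the seeds of depth $i$ form source–sink paths with at most $\beta_iM_j/2$ gadget edges in total. By Lemma 9(a), the fraction of the colors of depth $j$ that they meet is at most

$$2\Lambda q_j^{-0.2}\beta_i\le2\Lambda\,4^{-\nu(j)}\beta_i .$$

The same bound holds for their descendants at every depth $\ell\ge j$, because all colors of depth $j$ split into equally many colors of depth $\ell$.

Some $j\in\{i+1,\dots,\ell\}$ has $2^{\nu(j)}>(\ell-i)/2$. So the descendants of the seeds of depth $i$ meet at most a fraction $8\Lambda\beta_i/(\ell-i)^2$ of the $M_\ell/2$ colors of depth $\ell$. Each missed color yields a seed of length $1/M_\ell$. Therefore

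$$2\beta_\ell\ge1-\sum_{i<\ell}\frac{8\Lambda\beta_i}{(\ell-i)^2}\qquad(\ell=1,\dots,h).$$

Summing over $\ell$ gives $(2+14\Lambda)\sum_i\beta_i\ge h$. $\square$

## 5 Conclusions

For monotone costs, and with technologies allowed to share edges and nodes, the node-splitting relaxation has worst-case gap $\Theta(\min\{L,\log k\})$. This order is attained with free facilities, so transition costs do not increase it. Dropping the monotonicity of facility costs permits a gap of $\Omega(\sqrt k)$. Requiring a tree permits an unbounded gap, though not under the metric conditions of Corollary 1.

We have not optimized the constants. The graphs of Section 4 have size superpolynomial in $k$, so our results do not determine the gap as a function of $|V|$.
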